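\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{On the invertibility of multiple saddle-point matrices:\\ a sharp criterion in terms of augmented diagonal blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize invertibility and parameter-robust stability of symmetric saddle-point matrices whose semidefinite diagonal blocks alternate in sign along a tree. This covers the block-tridiagonal and block-arrow forms, with no assumptions on ranks or dimensions. Such a matrix is invertible if and only if there are positive definite weights, one per block, such that each diagonal block, augmented with the weights of its neighbours, is spectrally equivalent to its own weight with common constants of ratio less than $r/(r-1)$. Here $r$ is the largest number of diagonal blocks of one sign. The threshold is sharp for every tree, and equals $2$ for double saddle-point matrices. The criterion gives eigenvalue bounds that do not depend on the dimensions, and suitable weights are produced by a number of augmentation sweeps that is logarithmic in the condition number.
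\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $G$ be a connected bipartite graph on the vertices $1,\dots,k$, where $k\ge2$, with vertex classes $V_+$ and $V_-$. Write $i\sim j$ when $i$ and $j$ are adjacent. A \emph{saddle-point matrix with pattern $G$} is a real symmetric $k\times k$ block matrix $\K$ with
\begin{equation}\label{eq:K}
\K_{ii}=\pm A_i\quad(i\in V_\pm),\qquad \K_{ij}=B_{ij}=B_{ji}^T\quad(i\sim j),\qquad \K_{ij}=0\quad\text{otherwise},
\end{equation}
in which every $A_i$ is positive semidefinite. A path gives the block-tridiagonal form, and a star gives the block-arrow form. The path with three vertices gives the double saddle-point matrix
\begin{equation}\label{eq:double}
\K=\begin{bmatrix}A&B^T&0\\ B&-D&C^T\\ 0&C&E\end{bmatrix},\qquad A,D,E\succeq0 .
\end{equation}
Coupled flow, poroelasticity, liquid crystal models and PDE-constrained optimization all lead to such matrices; see \cite{BG2026} for a survey.

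We place no restriction on the ranks or sizes of the blocks. All diagonal blocks may be singular at once, so Schur complements need not exist. For two blocks, the usual remedy is to replace $A$ by the augmented matrix $A+B^TW^{-1}B$ with a weight $W\succ0$ \cite{EG2015,GG2003}. We augment every block by all of its neighbours. Given \emph{weights} $P=\diag(P_1,\dots,P_k)\succ0$, let
\begin{equation}\label{eq:Phi}
\Phi_i(P)=A_i+\sum_{j\sim i}B_{ij}P_j^{-1}B_{ji},\qquad \Phi(P)=\diag(\Phi_1(P),\dots,\Phi_k(P)).
\end{equation}
We ask what can be concluded about $\K$ from the \emph{local bounds}
\begin{equation}\label{eq:local}
\alpha_iP_i\preceq\Phi_i(P)\preceq\beta_iP_i,\qquad i=1,\dots,k,
\end{equation}
where $0<\alpha_i\le\beta_i$. Each of these inequalities is posed on a single block of unknowns.

For two blocks the answer is known. Zulehner \cite{Z2011} showed that bounds of this form, with arbitrary parameter-independent constants, characterize the robust block diagonal preconditioners. For the matrix \eqref{eq:double}, positive definiteness of the three augmented blocks amounts to
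\begin{equation}\label{eq:nec}
\ker A\cap\ker B=\{0\},\quad \ker B^T\cap\ker D\cap\ker C=\{0\},\quad \ker C^T\cap\ker E=\{0\}.
\end{equation}
These are the necessary conditions of Bradley and Greif \cite{BG2023}, and they are not sufficient. Beik, Greif and Trummer \cite{BGT2024} showed that they become sufficient when the ranges of $B$ and $C^T$ intersect trivially, and that this extra condition is necessary under further hypotheses on the kernels. Beigl, Sogn and Zulehner \cite{BSZ2020} characterized both the kernel and the robust preconditioners of block-tridiagonal matrices, through conditions that couple all the blocks of one sign. When the nested Schur complements exist and are positive definite, eigenvalue bounds depending only on $k$ are given in \cite{BMPP2025,BG2023,SZ2019}. Schur complement preconditioners for the block-arrow form are analyzed in \cite{BB2026}.

We show that on a tree the local bounds do suffice, provided that their constants are close enough. Let
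\[
r=\max\{|V_+|,|V_-|\},
\]
so that $r=\lceil k/2\rceil$ in the block-tridiagonal case. Then $\K$ is invertible if and only if some weights satisfy \eqref{eq:local} with common constants $\alpha_i=\alpha$ and $\beta_i=\beta$ such that
\begin{equation}\label{eq:threshold}
r\alpha>(r-1)\beta .
\end{equation}
Moreover, the robust block diagonal preconditioners are exactly those that are uniformly equivalent to such weights (Theorem~\ref{thm:main}). The threshold \eqref{eq:threshold} is sharp for every tree. It is vacuous for two blocks, which explains why it does not appear in the classical theory. We also determine all block-dependent constants that force invertibility, and find that there are none if $G$ contains a cycle.

Our arguments have relatives in matrix and operator scaling \cite{GGOW2020,Gurvits2004}. There, an approximately doubly stochastic scaling certifies invertibility over noncommuting variables, with a tolerance that shrinks as the dimension grows. Here the given matrix itself is certified, and the tolerance depends only on the number of blocks. Equations of the form $P=\Phi(P)$ with definite $A_i$ also occur in free probability \cite{HRS2007}.

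The paper is arranged as follows. Section~\ref{sec:local} determines what the local bounds imply. In Section~\ref{sec:weights} we construct the weights, prove the characterization, and relate the equation $P=\Phi(P)$ to the diagonal blocks of $\K^{-1}$. Section~\ref{sec:conclusion} collects some open questions.

\medskip
\noindent{\bf Notation.} For symmetric matrices, $X\succeq Y$ ($X\succ Y$) means that $X-Y$ is positive semidefinite (definite). The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and a stacked vector by $[x;y]$. Listing the blocks of $V_+$ first, we write
\[
\K=\begin{bmatrix}A_+&F^T\\ F&-A_-\end{bmatrix}.
\]
Passing to $-\K$ interchanges the two classes. The bounds \eqref{eq:local} and the eigenvalues of $P^{-1}\K$ are unchanged if $\K$ and $P$ are multiplied by the same positive scalar, or if $(\K,P)$ is replaced by $(P^{-1/2}\K P^{-1/2},I)$. We refer to the latter step as \emph{taking $P=I$}.

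\section{Necessary and sufficient conditions on the local bounds}\label{sec:local}

Call a family of pairs $(\K,P)$ with a fixed pattern \emph{uniformly stable} if there are constants $c_1,c_2>0$ such that $c_1\le|\lambda|\le c_2$ for every eigenvalue $\lambda$ of every $P^{-1}\K$ in the family. For comparison, we recall the closest known result. It is not needed in our proofs.

\begin{proposition}{\rm\cite[Theorem 2.2]{BSZ2020}}\label{prop:BSZ}
Let $G$ be a path, let $\mathcal D=\diag(A_1,\dots,A_k)$, and let $\mathcal B$ be the off-diagonal block part of $\K$. A family of pairs $(\K,P)$ is uniformly stable if and only if $P$ and $\mathcal D+\mathcal BP^{-1}\mathcal B$ are spectrally equivalent, uniformly over the family.
\end{proposition}

The matrix $\Phi(P)$ is the block diagonal part of $\mathcal D+\mathcal BP^{-1}\mathcal B$. For $k\ge3$ the other blocks cannot simply be ignored. With scalar blocks $A=D=E=0$ and $B=C=1$, the matrix \eqref{eq:double} is singular, although $\Phi(I)=\diag(1,2,1)$. The next inequality shows how an \emph{upper} bound on one block limits the cancellation among its neighbours.

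\begin{proposition}\label{prop:key}
Suppose that $\Phi_j(I)\preceq\beta_jI$, that $\lambda\ge0$, and that $\sum_{i\sim j}B_{ji}x_i=(A_j+\lambda I)y_j$. Put $s_i=\|x_i\|^2$, $S_j=\sum_{i\sim j}s_i$ and $e_j=y_j^T(A_j+\lambda I)y_j$. Then, for every $i\sim j$ with $x_i\ne0$,
\begin{equation}\label{eq:key}
\|B_{ji}x_i\|^2\le(\beta_j+\lambda)\Big(s_i-\frac{s_i^2}{S_j+e_j}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $i_1,\dots,i_d$ be the neighbours of $j$, and set
\[
M=\big[B_{ji_1},\dots,B_{ji_d},(A_j+\lambda I)^{1/2}\big],\qquad
z=\big[x_{i_1};\dots;x_{i_d};-(A_j+\lambda I)^{1/2}y_j\big].
\]
Then $MM^T\preceq(\beta_j+\lambda)I$, $Mz=0$ and $\|z\|^2=S_j+e_j$. Let $w$ be obtained from $z$ by keeping the block $x_i$ and setting the others to zero. The component $w'$ of $w$ orthogonal to $z$ satisfies $Mw'=B_{ji}x_i$ and $\|w'\|^2=s_i-s_i^2/\|z\|^2$. This gives \eqref{eq:key}.
\end{proof}

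Proposition~\ref{prop:key} reduces the problem to one scalar unknown per block. For a nonnegative vector $s=(s_i)_{i\in V_+}$, put $S_j=\sum_{i\sim j}s_i$ and define
\begin{equation}\label{eq:sigma}
f_i(s)=\alpha_is_i-\sum_{j\sim i}\beta_j\Big(s_i-\frac{s_i^2}{S_j}\Big),\qquad
\sigma_+=\min_{s\ge0,\ \sum s_i=1}\ \sum_{i\in V_+}\max\{f_i(s),0\}.
\end{equation}
With the convention $0/0=0$ the functions $f_i$ are continuous, so the minimum is attained. Define $\sigma_-$ in the same way with the classes interchanged. These two numbers depend only on $G$ and the constants in \eqref{eq:local}. They determine the best possible gap around zero up to an explicit factor.

\begin{theorem}\label{thm:gap}
Fix $G$ and constants $0<\alpha_i\le\beta_i$. Let $\Delta$ be the largest degree in $G$, let $\bar\beta=\max_i\beta_i$, and put $c=\Delta+\max\{1,\bar\beta\}$ and $\Lambda=\max\{\bar\beta,(\Delta\bar\beta)^{1/2}\}$.
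\begin{enumerate}[$(1)$]
\item If $\sigma_+,\sigma_->0$ and \eqref{eq:local} holds, then $\K$ is invertible and the eigenvalues of $P^{-1}\K$ lie in
\[
[-\Lambda,-\sigma_-/c]\cup[\sigma_+/c,\Lambda].
\]
\item There is a matrix with pattern $G$ that satisfies \eqref{eq:local} with $P=I$ and has an eigenvalue in $[0,\sigma_+]$. There is also one with an eigenvalue in $[-\sigma_-,0]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $P=I$, and let $\K[x;y]=\lambda[x;y]$ with $\lambda\ge0$ and $\|x\|=1$. Then $A_+x+F^Ty=\lambda x$ and $Fx=(A_-+\lambda I)y$. In the notation of Proposition~\ref{prop:key}, multiplying the first equation by $x^T$ gives
\begin{equation}\label{eq:energy}
\sum_{i\in V_+}x_i^TA_ix_i+\sum_{j\in V_-}e_j=\lambda .
\end{equation}
For $x_i\ne0$, the lower bound in \eqref{eq:local} and inequality \eqref{eq:key} yield
\[
\alpha_is_i\le x_i^TA_ix_i+\sum_{j\sim i}\|B_{ji}x_i\|^2
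\le x_i^TA_ix_i+\Delta\lambda s_i+\sum_{j\sim i}\beta_j\Big(s_i-\frac{s_i^2}{S_j+e_j}\Big).
\]
Since $1/S_j-1/(S_j+e_j)\le e_j/S_j^2$, it follows that
\[
\max\{f_i(s),0\}\le x_i^TA_ix_i+\Delta\lambda s_i+\bar\beta\sum_{j\sim i}\frac{s_i^2}{S_j^2}\,e_j .
\]
For $x_i=0$ we have $f_i(s)=0$. Summing over $i$, and using $\sum_{i\sim j}s_i^2\le S_j^2$ and \eqref{eq:energy}, we obtain $\sigma_+\le c\lambda$.

In particular, a null vector of $\K$ must have $x=0$, and by symmetry $y=0$. Thus $\K$ is invertible. An eigenvector for $\lambda>0$ has $x\ne0$, because $Fx=(A_-+\lambda I)y$, and so $\lambda\ge\sigma_+/c$. Furthermore,
\[
e_j\le\frac1\lambda\Big\|\sum_{i\sim j}B_{ji}x_i\Big\|^2\le\frac\Delta\lambda\sum_{i\sim j}\|B_{ji}x_i\|^2 .
\]
Hence \eqref{eq:energy} gives $\lambda\le\max\{1,\Delta/\lambda\}\bar\beta$, which implies $\lambda\le\Lambda$. The negative eigenvalues are treated by passing to $-\K$.

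(2) Let $s$ be a minimizer in \eqref{eq:sigma}. Give each block in $V_+$ order one. Give each block $j\in V_-$ one coordinate for each neighbour of $j$. Let $v_j$ be the unit vector with entries $(s_i/S_j)^{1/2}$, $i\sim j$, or any unit vector if $S_j=0$. Let $b_{ji}$ be column $i$ of $\beta_j^{1/2}(I-v_jv_j^T)$, and put $g_i=\sum_{j\sim i}\|b_{ji}\|^2$. Then $f_i(s)=(\alpha_i-g_i)s_i$. Set $\theta_i=1$ if $g_i\le\alpha_i$ and $\theta_i=(\alpha_i/g_i)^{1/2}$ otherwise. For $i\in V_+$ and $j\in V_-$, define
\[
B_{ji}=\theta_ib_{ji}\quad(i\sim j),\qquad A_i=\max\{\alpha_i-g_i,0\},\qquad A_j=\beta_jI-\sum_{i\sim j}B_{ji}B_{ji}^T .
\]
Since $\theta_i\le1$, we have $A_j\succeq\beta_jv_jv_j^T\succeq0$. Also $\Phi_i(I)=\alpha_i$ and $\Phi_j(I)=\beta_jI$, so \eqref{eq:local} holds.

The vector with entries $x_i=s_i^{1/2}/\theta_i$ satisfies $\|x\|\ge1$, $Fx=0$ and $x^TA_+x=\sigma_+$. Let $n_-$ be the order of $A_-$. The Rayleigh quotient of $\K$ is at most $\sigma_+$ on the $(n_-+1)$-dimensional space of vectors $[ax;y]$, $a\in\mathbb R$. It is nonnegative on the space of vectors $[x';0]$, which has codimension $n_-$. By the Courant--Fischer theorem, the $(n_-+1)$st smallest eigenvalue lies in $[0,\sigma_+]$. Interchanging the classes gives the second example.
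\end{proof}

Whether $\sigma_+$ and $\sigma_-$ are positive is decided by linear inequalities, which resemble Hall's condition for matchings. For a subset $U$ of one vertex class, let $\partial U$ be its set of neighbours, and let $d_j(U)$ be the number of neighbours of $j$ in $U$. Define
\begin{equation}\label{eq:h}
h(U)=\sum_{i\in U}\alpha_i-\sum_{j\in\partial U}\big(d_j(U)-1\big)\beta_j .
\end{equation}

\begin{theorem}\label{thm:hall}
Fix $G$ and constants $0<\alpha_i\le\beta_i$. The following statements are equivalent:
\begin{enumerate}[$(1)$]
\item every matrix with pattern $G$ that satisfies \eqref{eq:local} for some weights is invertible;
\item $\sigma_+>0$ and $\sigma_->0$;
\item $h(U)>0$ for every nonempty subset $U$ of $V_+$ or of $V_-$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (1) and (2) are equivalent by Theorem~\ref{thm:gap}. By symmetry, it remains to show that $\sigma_+=0$ if and only if $h(U)\le0$ for some nonempty $U\subseteq V_+$.

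If $\sigma_+=0$, let $U$ be the support of a minimizer $s$. Then $h(U)=\sum_{i\in U}f_i(s)/s_i\le0$.

Conversely, let $U$ be minimal among the nonempty subsets of $V_+$ with $h(U)\le0$. Since $h(\{i\})=\alpha_i$, we have $|U|\ge2$. Increasing one $\alpha_i$ cannot decrease $\sigma_+$ or any value of $h$. We may therefore assume that $h(U)=0$, while $h(U')\ge h_0>0$ for all nonempty proper subsets $U'$ of $U$. Put $b_i=\sum_{j\sim i}\beta_j-\alpha_i$, so that $h(U')=\sum_{j\in\partial U'}\beta_j-\sum_{i\in U'}b_i$. As is customary in matrix scaling, consider the potential
\[
\varphi(w)=\sum_{j\in\partial U}\beta_j\log\sum_{i\in U,\,i\sim j}\exp(w_i)-\sum_{i\in U}b_iw_i,\qquad w\in\mathbb R^U .
\]
Because $h(U)=0$, adding a constant to all the $w_i$ leaves $\varphi$ unchanged. If $\min_iw_i=0$, then
\[
\varphi(w)\ge\sum_{j\in\partial U}\beta_j\max_{i\in U,\,i\sim j}w_i-\sum_{i\in U}b_iw_i
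=\int_0^\infty h(\{i:w_i>t\})\,dt\ge h_0\max_iw_i .
\]
Hence $\varphi$ has a minimizer $w$. Let $s_i$ be proportional to $\exp(w_i)$ on $U$ and zero elsewhere, with $\sum s_i=1$. The equation $\nabla\varphi(w)=0$ reads $\sum_{j\sim i}\beta_js_i/S_j=b_i$ for $i\in U$. Thus every $f_i(s)$ vanishes, and $\sigma_+=0$.
\end{proof}

\begin{corollary}\label{cor:threshold}
The equivalent statements of Theorem~\ref{thm:hall}
\begin{enumerate}[$(1)$]
\item hold for a tree with common constants $\alpha,\beta$ if and only if $r\alpha>(r-1)\beta$;
\item hold for the pattern \eqref{eq:double} if and only if $\alpha_1+\alpha_3>\beta_2$;
\item fail for every choice of constants if $G$ contains a cycle.
\end{enumerate}
\end{corollary}

\begin{proof}
In a tree, the subgraph on $U\cup\partial U$ has at most $|U|+|\partial U|-1$ edges. Therefore
\begin{equation}\label{eq:count}
\sum_{j\in\partial U}\big(d_j(U)-1\big)\le|U|-1,
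\end{equation}
with equality when $U$ is a whole class. Since $\alpha\le\beta$, the least value of $h$ on nonempty sets is $r\alpha-(r-1)\beta$, which proves (1). In (2), the only set to be checked is $U=\{1,3\}$. For (3), let $U_\pm$ consist of the vertices of a cycle that lie in $V_\pm$. Then $h(U_+)+h(U_-)\le\sum_{i\in U_+\cup U_-}(\alpha_i-\beta_i)\le0$.
\end{proof}

For block-tridiagonal matrices, the gap can be bounded explicitly.

\begin{corollary}\label{cor:path}
Let $G$ be a path, with common constants satisfying \eqref{eq:threshold}, and let $\sigma=\min\{\sigma_+,\sigma_-\}$. Then
\[
\sigma\ge\max\Big\{\alpha-\beta\cos\frac\pi{r+1},\ \ 2^{1-r}\Big(\alpha-\frac{r-1}r\beta\Big)\Big\}.
\]
If $\alpha=\beta$, then also $\sigma\le2\beta\big(1-\cos\frac\pi{r+1}\big)$. In particular, the smallest possible modulus of an eigenvalue of $P^{-1}\K$ under the condition $P=\Phi(P)$ is of exact order $k^{-2}$.
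\end{corollary}

\begin{proof}
Number the vertices of one class $1,\dots,\rho$ along the path, so that $\rho\le r$, and put $s_0=s_{\rho+1}=0$. Then $f_l=\alpha s_l-\beta(p_{l-1}+p_l)$, where $p_l=s_ls_{l+1}/(s_l+s_{l+1})$. Since $2p_l\le\sqrt{s_ls_{l+1}}$ and the adjacency matrix of a path on $\rho$ vertices has norm $2\cos\frac\pi{\rho+1}$, we have $\sum_lf_l\ge\alpha-\beta\cos\frac\pi{\rho+1}$. This gives the first lower bound.

For the second, let $m_l=\binom{\rho-1}{l-1}\in[1,2^{\rho-1}]$. The inequality $p_l\le\theta^2s_l+(1-\theta)^2s_{l+1}$ holds for all real $\theta$. Taking $\theta=(\rho-l)/\rho$ gives
\[
\Big(\frac1{m_l}+\frac1{m_{l+1}}\Big)p_l\le\frac{\rho-l}\rho\,\frac{s_l}{m_l}+\frac l\rho\,\frac{s_{l+1}}{m_{l+1}},\qquad 1\le l<\rho .
\]
Consequently $\sum_l\max\{f_l,0\}\ge\sum_lf_l/m_l\ge(\alpha-\frac{\rho-1}\rho\beta)\sum_ls_l/m_l$, as required.

Finally, let $\alpha=\beta$ and $\rho=r$, and take $s_l$ proportional to $\sin^2\frac{l\pi}{r+1}$. Each $f_l$ is a positive multiple of $s_l^2-s_{l-1}s_{l+1}$, which is nonnegative. Thus
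\[
\sigma\le\sum_{l=1}^rf_l=\beta\sum_{l=0}^r\frac{(s_l-s_{l+1})^2}{2(s_l+s_{l+1})}
\le\beta\sum_{l=0}^r\big(\sqrt{s_l}-\sqrt{s_{l+1}}\big)^2=2\beta\Big(1-\cos\frac\pi{r+1}\Big).
\]
The last assertion follows from Theorem~\ref{thm:gap}, in which $c\le3$.
\end{proof}

\section{Invertibility and robust weights when the pattern is a tree}\label{sec:weights}

Throughout this section $G$ is a tree. We show that every invertible matrix meets the threshold \eqref{eq:threshold} for suitable weights, with constants as close to $1$ as desired.

\subsection{On the construction of the weights}

Let $\K$ be invertible and scaled so that $\|\K\|=1$, and put $\kappa=\|\K^{-1}\|$. Fix $0<\eps\le1$, and set $q=1+\eps$ and $\eta_t=(2/\eps)q^{-t}$. We perform augmentation sweeps with a slowly decreasing shift:
\begin{equation}\label{eq:sweep}
P^{(0)}=\eta_0I,\qquad P^{(t+1)}=\Phi(P^{(t)})+\eta_{t+1}I .
\end{equation}
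The difficulty is to show that the shift becomes negligible relative to $P^{(t)}$, which may itself degenerate. The following comparison weights will prevent $P^{(t)}$ from decreasing as fast as $\eta_t$.

\begin{proposition}\label{prop:barrier}
Let $\omega=1+\eta_0$. There are weights $Q$ such that, for all $i\in V_+$ and $j\in V_-$,
\begin{equation}\label{eq:barrier}
\frac{\eps^r}{\omega\kappa^2}I\preceq Q_i\preceq2I,\qquad Q_j\succeq\Phi_j(Q)+\eta_0I,\qquad Q_i\preceq q\,\Phi_i(Q).
\end{equation}
\end{proposition}

\begin{proof}
For $x=(x_l)_{l\in V_+}$, define
\[
\psi_l(x)=x_l^TA_lx_l\quad(l\in V_+),\qquad \psi_j(x)=\frac1\omega\Big\|\sum_{l\sim j}B_{jl}x_l\Big\|^2\quad(j\in V_-).
\]
Let $d(\cdot,\cdot)$ be the distance in $G$. For $i\in V_+$, define the symmetric matrix $Q_i$ by partial minimization of a quadratic form:
\begin{equation}\label{eq:Qi}
\xi^TQ_i\xi=\min_{x:\,x_i=\xi}\ \sum_{v=1}^k\eps^{\lceil d(i,v)/2\rceil}\psi_v(x).
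\end{equation}
Since $0\preceq A_l\preceq I$, we have $\sum_v\psi_v(x)\ge\|\K[x;0]\|^2/\omega\ge\|x\|^2/(\omega\kappa^2)$. The exponents in \eqref{eq:Qi} are at most $r$, which gives the lower bound on $Q_i$. Taking $x_l=0$ for $l\ne i$ gives $Q_i\preceq2I$. For $j\in V_-$, set
\[
Q_j=\omega I+\sum_{l\sim j}B_{jl}Q_l^{-1}B_{lj}.
\]
The middle inequality in \eqref{eq:barrier} holds because $A_j\preceq I$.

To prove the last inequality, fix $i\in V_+$. For $j\sim i$, let $T_j$ be the component of $G-i$ that contains $j$. Once $x_i$ is fixed, different components involve disjoint sets of variables. Hence
\begin{equation}\label{eq:split}
Q_i=A_i+\eps\sum_{j\sim i}L_j,\qquad\text{where}\quad
\xi^TL_j\xi=\min_{x:\,x_i=\xi}\ \sum_{v\in T_j}\eps^{\lceil d(i,v)/2\rceil-1}\psi_v(x).
\end{equation}
In particular, $Q_i\succeq\eps L_j\succeq0$. Each component of $T_j-j$ contains exactly one neighbour $l\ne i$ of $j$, and its vertices $v$ satisfy $d(i,v)=d(l,v)+2$. Given vectors $z_l$, choose the variables in that component as in a minimizer that defines $z_l^TQ_lz_l$. This shows that
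\begin{equation}\label{eq:L}
\xi^TL_j\xi\le\frac1\omega\Big\|B_{ji}\xi+\sum_{l\sim j,\,l\ne i}B_{jl}z_l\Big\|^2+\sum_{l\sim j,\,l\ne i}z_l^TQ_lz_l
\end{equation}
for all $\xi$ and $z_l$. On the other hand, solving a least-squares problem gives
\[
w^TQ_j^{-1}w=\min_{(z_l)_{l\sim j}}\Big\{\frac1\omega\Big\|w+\sum_{l\sim j}B_{jl}z_l\Big\|^2+\sum_{l\sim j}z_l^TQ_lz_l\Big\}.
\]
Take $w=B_{ji}\xi$, apply \eqref{eq:L} with $\xi+z_i$ in place of $\xi$, and use $Q_i\succeq\eps L_j$. We obtain
\[
\xi^TB_{ij}Q_j^{-1}B_{ji}\xi\ge\min_{z_i}\big\{(\xi+z_i)^TL_j(\xi+z_i)+\eps z_i^TL_jz_i\big\}=\frac\eps q\,\xi^TL_j\xi .
\]
Summing over $j\sim i$ and using \eqref{eq:split} yields $\Phi_i(Q)\succeq Q_i/q$.
\end{proof}

\begin{theorem}\label{thm:sweep}
Let $G$ be a tree, and let $\K$ be invertible with $\|\K\|=1$ and $\|\K^{-1}\|=\kappa$. Let $0<\eps\le1$ and $q=1+\eps$. If
\begin{equation}\label{eq:t}
q^{\lfloor t/2\rfloor}\ge12\,\kappa^2\eps^{-r-3},
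\end{equation}
then the iterate $P=P^{(t)}$ of \eqref{eq:sweep} satisfies
\begin{equation}\label{eq:approx}
q^{-2}P\preceq\Phi(P)\preceq qP .
\end{equation}
In addition, $q^{-t}\eta_0I\preceq P\preceq q^t\eta_0I$.
\end{theorem}

\begin{proof}
We first show that, for all $t\ge0$,
\begin{equation}\label{eq:slow}
q^{-1}P^{(t)}\preceq P^{(t+1)}\preceq qP^{(t)} .
\end{equation}
For $t=0$ this follows from $0\preceq\Phi(\eta_0I)\preceq2I$ and $2+\eta_0=q\eta_0$. If \eqref{eq:slow} holds for some $t$, then \eqref{eq:Phi} gives $q^{-1}\Phi(P^{(t)})\preceq\Phi(P^{(t+1)})\preceq q\Phi(P^{(t)})$. (This is the familiar nonexpansiveness of such maps in Thompson's metric.) Adding the shifts proves \eqref{eq:slow} for $t+1$. The last assertion of the theorem follows.

Let $Q$ be as in Proposition~\ref{prop:barrier}. We claim that
\begin{equation}\label{eq:compare}
P_i^{(t)}\succeq q^{-\lceil t/2\rceil}Q_i\qquad(i\in V_+,\ t\ge0).
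\end{equation}
This holds for $t=0,1$, because $P^{(t)}\succeq\eta_tI$ and $\eta_0\ge2$. Suppose that $P_i^{(t)}\succeq aQ_i$ for all $i\in V_+$, where $0<a\le1$. Then \eqref{eq:barrier} gives in turn
\[
P_j^{(t+1)}\preceq a^{-1}\big(\Phi_j(Q)+\eta_0I\big)\preceq a^{-1}Q_j\quad(j\in V_-),\qquad
P_i^{(t+2)}\succeq a\,\Phi_i(Q)\succeq\frac aqQ_i\quad(i\in V_+).
\]
This proves \eqref{eq:compare}. The same argument applies with the classes interchanged, so
\[
P^{(t)}\succeq q^{-\lceil t/2\rceil}\frac{\eps^r}{\omega\kappa^2}I .
\]
Since $\eta_0\omega\le6/\eps^2$ and $q\le2$, condition \eqref{eq:t} implies
\[
\eta_tI\preceq6\kappa^2\eps^{-r-2}q^{-\lfloor t/2\rfloor}P^{(t)}\preceq\frac\eps qP^{(t)} .
\]
Now $\Phi(P^{(t)})=P^{(t+1)}-q^{-1}\eta_tI$. By \eqref{eq:slow}, this matrix is at most $qP^{(t)}$ and at least $q^{-1}(1-\eps/q)P^{(t)}=q^{-2}P^{(t)}$.
\end{proof}

For $\eps=1/(3r)$ we have $q^{-3}\ge\exp(-1/r)>1-1/r$, so the constants in \eqref{eq:approx} satisfy \eqref{eq:threshold}. The number of sweeps required by \eqref{eq:t} is then $O(r\log\kappa+r^2\log(r+1))$, whatever the sizes of the blocks. We can now state our main result.

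\begin{theorem}\label{thm:main}
Let $G$ be a tree, and consider saddle-point matrices \eqref{eq:K} with pattern $G$.
\begin{enumerate}[$(1)$]
\item The matrix $\K$ is invertible if and only if there are weights $Q$ and constants $0<\alpha\le\beta$ such that
\begin{equation}\label{eq:main}
\alpha Q_i\preceq A_i+\sum_{j\sim i}B_{ij}Q_j^{-1}B_{ji}\preceq\beta Q_i\quad(i=1,\dots,k),\qquad r\alpha>(r-1)\beta .
\end{equation}
\item A family of pairs $(\K,P)$ is uniformly stable if and only if there are constants $0<\alpha\le\beta$ and $\gamma\ge1$, common to the family, such that each pair admits weights $Q$ satisfying \eqref{eq:main} and $\gamma^{-1}P\preceq Q\preceq\gamma P$.
\item If $0<\alpha\le\beta$ and $r\alpha\le(r-1)\beta$, then some singular matrix satisfies the matrix inequalities in \eqref{eq:main}.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (3) and sufficiency in (1) follow from Corollary~\ref{cor:threshold}. Necessity in (1) follows from Theorem~\ref{thm:sweep} with $\eps=1/(3r)$.

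Suppose that the weights in (2) exist. By Corollary~\ref{cor:threshold} and Theorem~\ref{thm:gap}, the matrices $Q^{-1/2}\K Q^{-1/2}$ and their inverses are uniformly bounded. Replacing $Q$ by $P$ changes each norm by a factor of at most $\gamma$, so the family is uniformly stable.

Conversely, suppose that the family is uniformly stable, and take $P=I$. Then $c_1\le\|\K\|\le c_2$, and the condition number of $\K$ is at most $c_2/c_1$. Apply Theorem~\ref{thm:sweep} to $\K/\|\K\|$ with $\eps=1/(3r)$. A single $t$ satisfies \eqref{eq:t} for the whole family. The weights $Q=\|\K\|P^{(t)}$ satisfy \eqref{eq:main} with $\alpha=q^{-2}$ and $\beta=q$, and $c_1q^{-t}\eta_0I\preceq Q\preceq c_2q^t\eta_0I$.
\end{proof}

For double saddle-point matrices a single weight is enough. The conditions \eqref{eq:nec} then become necessary and sufficient after one upper bound is added.

\begin{corollary}\label{cor:double}
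The matrix \eqref{eq:double} is invertible if and only if \eqref{eq:nec} holds and there is $W\succ0$ such that
\begin{equation}\label{eq:W}
D+B\big(A+B^TW^{-1}B\big)^{-1}B^T+C^T\big(E+CW^{-1}C^T\big)^{-1}C\prec2W .
\end{equation}
\end{corollary}

\begin{proof}
Under these conditions, the weights $\diag(A+B^TW^{-1}B,\,W,\,E+CW^{-1}C^T)$ satisfy \eqref{eq:local} with $\alpha_1=\alpha_3=1$, $\alpha_2>0$ and $\beta_2<2$. Thus Corollary~\ref{cor:threshold} applies. Conversely, let $\K$ be invertible. Its block columns have full rank, which is \eqref{eq:nec}. Choose $P$ satisfying \eqref{eq:approx} with $q^3<2$, and let $W=P_2$. Since $\Phi_i(P)^{-1}\preceq q^2P_i^{-1}$, the left side of \eqref{eq:W} is at most $q^2\Phi_2(P)\preceq q^3W$.
\end{proof}

\subsection{On exact weights and the diagonal blocks of the inverse}

The constants cannot always be made equal to $1$. Consider two blocks, with $A_1=A$, $A_2=D$, and $B_{21}=B$ having $m$ rows. Suppose that $A$ has nullity $m$ and that $\ker A\cap\ker B=\{0\}$. Estrin and Greif \cite[Theorem 3.5]{EG2015} proved that $B(A+B^TW^{-1}B)^{-1}B^T=W$ for every $W\succ0$. Hence $P=\Phi(P)$ has infinitely many solutions if $D=0$, and none otherwise. In both cases the trailing diagonal block of the inverse vanishes \cite{BGT2024,EG2015}. The next theorem shows that, for an invertible matrix, a singular diagonal block of the inverse is the only obstruction to unique solvability.

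\begin{theorem}\label{thm:exact}
Let $G$ be a tree. The equation $P=\Phi(P)$ has exactly one positive definite solution if and only if $\K$ is invertible and every diagonal block $Z_{ii}$ of $\K^{-1}$ is nonsingular.
\end{theorem}

\begin{proof}
If a solution exists, then $\K$ is invertible by Theorem~\ref{thm:main}. We therefore assume invertibility throughout. Let $j\in V_-$, let $w$ be supported in block $j$, and put $[x;y]=\K^{-1}[0;w]$. From $A_+x+F^Ty=0$ and $Fx-A_-y=w$ we obtain
\begin{equation}\label{eq:Z}
x^TA_+x+y^TA_-y=-w_j^TZ_{jj}w_j .
\end{equation}
Hence, by symmetry, $\pm Z_{ii}\succeq0$ for $i\in V_\pm$.

\emph{Existence when all $Z_{ii}$ are nonsingular.} For $0<\eps\le1/(3r)$, choose $P^\eps$ satisfying \eqref{eq:approx}. By Theorem~\ref{thm:main}(2), the matrices $(P_i^\eps)^{1/2}Z_{ii}(P_i^\eps)^{1/2}$ are bounded independently of $\eps$. Each $Z_{ii}$ is definite, so $P^\eps\preceq aI$ for some constant $a$. Then $P^\eps\succeq\frac12\Phi(P^\eps)\succeq\frac12\Phi(aI)$. The last matrix is positive definite, because the block columns of $\K$ have full rank. A limit point of $P^\eps$ as $\eps\to0$ is therefore a positive definite solution.

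\emph{Uniqueness when all $Z_{ii}$ are nonsingular.} Let $P\ne P'$ be solutions, and let $\tau>1$ be the least number such that $\tau^{-1}P\preceq P'\preceq\tau P$. After interchanging the solutions or the classes if necessary, $\tau$ is an eigenvalue of $P_j^{-1}P'_j$ for some $j\in V_-$. Take $P=I$. Define $X_i=\ker(P'_i-\tau^{-1}I)$ for $i\in V_+$ and $Y_j=\ker(P'_j-\tau I)$ for $j\in V_-$. For a unit vector $w\in Y_j$,
\[
\tau=w^TA_jw+\sum_{i\sim j}(B_{ij}w)^T(P'_i)^{-1}B_{ij}w\le w^TA_jw+\tau(1-w^TA_jw).
\]
This forces $A_jw=0$ and $B_{ij}w\in X_i$. Likewise, for a unit vector $\xi\in X_i$ we find $\tau^{-1}\ge\xi^TA_i\xi+\tau^{-1}(1-\xi^TA_i\xi)$, which forces $A_i\xi=0$ and $B_{ji}\xi\in Y_j$. Thus $\K$ maps $X=\bigoplus X_i$ into $Y=\bigoplus Y_j$, and $Y$ into $X$. Since $\K$ is invertible, $\K^{-1}Y=X$. Hence each $Z_{jj}$, $j\in V_-$, vanishes on $Y_j$. At least one $Y_j$ is nontrivial, which is a contradiction.

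\emph{Nonuniqueness otherwise.} Suppose that $P=I$ is a solution and that $Z_{j_0j_0}$ is singular, say with $j_0\in V_-$. By \eqref{eq:Z}, there is $x$ such that $A_+x=0$ and $Fx$ is a nonzero vector supported in block $j_0$. Let $U=\{i:x_i\ne0\}$, and now put
\[
X_i=\operatorname{span}\{x_i\},\qquad Y_j=\operatorname{span}\{B_{ji}x_i:i\sim j\},\qquad X=\bigoplus_{i\in V_+}X_i,\qquad Y=\bigoplus_{j\in V_-}Y_j .
\]
For $j\ne j_0$, the vectors spanning $Y_j$ sum to zero. By \eqref{eq:count}, it follows that $\dim Y\le|U|=\dim X$. Let $\Pi_X$ and $\Pi_Y$ be the orthogonal projectors onto these spaces; both are block diagonal. Using $\Phi(I)=I$ and $A_+\Pi_X=0$, we find
\[
\dim X=\|F\Pi_X\|_F^2=\|\Pi_YF\Pi_X\|_F^2\le\|\Pi_YF\|_F^2=\dim Y-\tr(A_-\Pi_Y)\le\dim X .
\]
Equality gives $A_-\Pi_Y=0$ and $\Pi_YF=F\Pi_X$. Substitution into \eqref{eq:Phi} now shows that
\[
\diag\big(I+(\tau-1)\Pi_X,\ I+(\tau^{-1}-1)\Pi_Y\big)
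\]
is a solution for every $\tau>0$.
\end{proof}

\subsection{Sharp eigenvalue bounds for double saddle-point matrices}

For three blocks and exact weights, the bounds of Theorem~\ref{thm:gap} can be replaced by attained ones.

\begin{theorem}\label{thm:spectrum}
Let $\K$ be given by \eqref{eq:double}. If $P=\Phi(P)$, then the eigenvalues of $P^{-1}\K$ lie in
\begin{equation}\label{eq:intervals}
\Big[-1,-\frac79\Big]\cup\Big[\frac12,\frac{1+\sqrt{17}}4\Big],
\end{equation}
and each endpoint is attained by some such pair. If $P$ satisfies \eqref{eq:approx} with $q=1+\eps$, then the eigenvalues lie within distance $4\eps$ of \eqref{eq:intervals}.
\end{theorem}

\begin{proof}
Take $P=I$, and assume first that $\Phi(I)=I$. Here $F=[B,\ C^T]$ and $FF^T=I-D$, so $\Gamma=F^TF$ satisfies $0\preceq\Gamma\preceq I$. The matrix $A_+=\diag(A,E)$ is the block diagonal part of $I-\Gamma$. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal part. Applying this to $I-\Gamma$ and to $\Gamma$ gives
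\[
\tfrac12(I-\Gamma)\preceq A_+\preceq I-\tfrac12\Gamma .
\]
An eigenvalue $\lambda>0$ satisfies $\lambda=x^TA_+x+(Fx)^T(D+\lambda I)^{-1}Fx$ for some unit vector $x$. If $\lambda\le1$, then $D+\lambda I\preceq2I$, and so $\lambda\ge\frac12$. Also $\lambda\le1+(\lambda^{-1}-\frac12)x^T\Gamma x\le\max\{1,\frac12+\lambda^{-1}\}$, which gives $\lambda\le(1+\sqrt{17})/4$.

An eigenvalue $-\mu<0$ satisfies, for some unit vector $y$,
\[
\mu=y^T\big(D+B(A+\mu I)^{-1}B^T+C^T(E+\mu I)^{-1}C\big)y .
\]
If $\mu>1$, the right side is at most $1$, which is impossible. Put $\nu=\sqrt{1+\mu}$, so that $A+\mu I=\nu^2I-B^TB$. For $0\le g\le1$, the inequality of arithmetic and geometric means gives
\[
\frac g{\nu^2-g}-g=\frac{\nu^2}{\nu^2-g}+(\nu^2-g)-1-\nu^2\ge-(\nu-1)^2 .
\]
Hence $B(A+\mu I)^{-1}B^T\succeq BB^T-(\nu-1)^2I$, and similarly for the term containing $E$. It follows that $\nu^2-1\ge1-2(\nu-1)^2$. Thus $\nu\ge4/3$ and $\mu\ge7/9$.

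For scalar blocks with $E=A$ and $C=B$, the choices
\[
(A,B,D)=(1,0,1),\qquad\big(\tfrac59,\tfrac23,\tfrac19\big),\qquad\big(\tfrac12,\tfrac1{\sqrt2},0\big)
\]
satisfy $\Phi(I)=I$. They attain $-1$, $-7/9$, and both positive endpoints, respectively.

Finally, suppose that \eqref{eq:approx} holds with $P=I$. Let $\K'$ have blocks $B'_{ij}=q^{-1/2}B_{ij}$ and $A'_i=q^{-1}A_i+I-q^{-1}\Phi_i(I)\succeq0$. With identity weights, its augmented blocks all equal $I$. The matrix $A_i-A'_i$ is a difference of two positive semidefinite matrices, of norms at most $\eps$ and $1-q^{-3}\le3\eps$. Since $\|F\|^2\le q$, the off-diagonal part of $\K-\K'$ has norm at most $\sqrt q-1\le\eps$. Therefore $\|\K-\K'\|\le4\eps$, and Weyl's inequality completes the proof.
\end{proof}

By Theorems~\ref{thm:sweep} and~\ref{thm:spectrum}, the sweeps \eqref{eq:sweep} reduce the condition number of every invertible matrix \eqref{eq:double} to at most $(1+\sqrt{17})/2+O(\eps)\approx2.56$, even when $A$, $D$ and $E$ are all singular. The sharp bound for the nested Schur complement preconditioner, which requires $A$ and both Schur complements to be positive definite, is approximately $4.05$ \cite{BG2023,SZ2019}.

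\section{Concluding remarks and future work}\label{sec:conclusion}

For symmetric saddle-point matrices with sign-alternating semidefinite blocks on a tree, invertibility and robust stability can be verified by one spectral equivalence per block. Compared with the two-block theory, the only additional requirement is the restriction \eqref{eq:threshold} on the constants, and this restriction cannot be weakened.

The weights constructed here are ideal preconditioners, since the sweeps use exact solves and generally produce dense blocks. Theorem~\ref{thm:main} allows the final weights to be replaced by any spectrally equivalent approximation, but we have not analyzed inexact sweeps. We also do not claim that the weights minimize the condition number. For long chains, the worst-case gap of order $k^{-2}$ in Corollary~\ref{cor:path} is smaller than the gap of order $k^{-1}$ given by nested Schur complements when those exist \cite{SZ2019}. A natural next step is to identify weights satisfying \eqref{eq:W} in closed form for discretized problems with several singular blocks, such as those containing a curl-curl operator.

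\end{document}
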